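# CHAOS IN THE EXPONENT OF ℓ_p MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether ℓ_p minimization makes the same mistakes for different values of $p$. For strongly undersampled Gaussian measurements, we prove that it does not. Each global minimizer consists of a denoised copy of the signal and a spurious part, and the spurious parts for two distinct exponents asymptotically occupy disjoint coordinates. We also determine their size: when the constraint matches the noise level, they multiply the squared error by $2-p$. For a model of compressible signals, it follows that the best exponent lies strictly between 0 and 1, as Saab, Chartrand and Yılmaz observed numerically. In the same model, averaging over exponents beats every single exponent and approaches the best $S$-term approximation error.

***Index Terms*—** Compressed Sensing, ℓ_p minimization, Compressible Signals, Gaussian Matrices

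## 1. INTRODUCTION

Let $x\in\mathbb R^N$ be observed through $b=Ax+e$, where $A\in\mathbb R^{M\times N}$, $M<N$, and $e$ is noise. For $0<p\le1$, let $x^{(p)}$ be any global solution of

$$P_p^\epsilon:\quad \min_u\|u\|_p^p\ \text{ subject to }\ \|b-Au\|\le\epsilon. \tag{1}$$

Norms without a subscript are Euclidean. Saab, Chartrand and Yılmaz bounded the error in terms of the restricted isometry constants $\delta_S$ of $A$ and the best $S$-term approximation $x_S$ of $x$.

**Theorem 1** [1] *If $\|e\|\le\epsilon$ and $\delta_{kS}+k^{2/p-1}\delta_{(k+1)S}<k^{2/p-1}-1$ for some $k>1$ with $kS\in\mathbb Z$, then*

$$\|x^{(p)}-x\|^p\le C\epsilon^p+C'S^{p/2-1}\|x-x_S\|_p^p,$$

*where $C,C'$ depend only on $p$, $k$ and the two isometry constants.*

For Gaussian matrices, Saab and Yılmaz [2], following Wojtaszczyk [3], later bounded the noiseless error by a constant multiple of $\|x-x_S\|$. Exact asymptotics are available for convex programs through Gaussian comparison inequalities [4]. The following result is the closest to ours (see also [6]).

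**Theorem 2** [5] *Let $A$ and $e$ have independent centered Gaussian entries of variances $1/M$ and $\nu^2/M$. Suppose that $N\ge CM\log^2M$, $\log N=o(M^{1/5})$ and $\|x\|_0\le cM/\log^5(N/M)$, with suitable absolute constants $c,C$. With high probability, the solution of $P_1^0$ obeys*

$$\|x^{(1)}-x\|^2=(1+o(1))\,\nu^2/\log(N/M).$$

For $p<1$, there are rigorous bounds on recovery thresholds [7], and the error of the penalized global minimizer has been predicted by the nonrigorous replica method [8].

These results describe one minimizer at a time. In the experiments of [1], however, the same data are decoded with eleven exponents, and for a compressible signal an intermediate exponent wins. This suggests a question about the whole family $(x^{(p)})$. *Do different exponents make the same mistakes? If not, is it better to combine the reconstructions than to select one?*

Below we answer both questions as $N/M\to\infty$. We know of no earlier result on the joint law of these errors, nor of a published exact formula for any one of them, with proof, when $p<1$.

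## 2. JOINT BEHAVIOR OF THE ℓ_p RECONSTRUCTIONS

From now on $A$ has independent $\mathcal N(0,1/M)$ entries, and

$$M\to\infty,\qquad N/M\to\infty,\qquad \log N=o(M).$$

The vectors $x$ and $e$ are deterministic, with $\|x\|=O(1)$ and $\|e\|=\nu$. The numbers $0\le\epsilon\le\nu$ and all exponents are fixed. Limits in this section hold in probability, uniformly over the choice of minimizers. With the convention $0^0=1$, put

$$L=\log\frac NM,\qquad m=\frac M{2L},\qquad \beta=\frac{2-2p}{2-p},\qquad C_p=\frac{2-p}{p}\,\beta^{p-1}.$$

**Theorem 3 (Sparse Case)** *Suppose that $\|x\|_0=o(m)$. For distinct $p,p'\in(0,1]$,*

$$\|x^{(p)}-x\|^2\to(1-p)(\nu^2-\epsilon^2),\qquad \sum_j|x^{(p)}_j-x_j|\,|x^{(p')}_j-x_j|\to0.$$

Thus fitting the noise exactly, which is asymptotically harmless for $p=1$ by Theorem 2, costs $(1-p)\nu^2$ for $p<1$. Each exponent incurs this cost on different coordinates.

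For arbitrary $x$, let $H$ index its $\lceil m\sqrt L\rceil$ largest entries in magnitude. Write $x^{(p)}=z^{(p)}+y^{(p)}$, with $z^{(p)}$ supported on $H$ and the *spurious part* $y^{(p)}$ supported off $H$. Define the deterministic functions

$$\rho(z)=\sqrt{\|x-z\|^2+\nu^2},\qquad F_p(z)=m^{p/2-1}\|z\|_p^p+C_p\,\rho(z)^p.$$

**Theorem 4 (General Case)** *For distinct $p,p'\in(0,1]$:*

*(a) $F_p(z^{(p)})-\min_{\mathbb R^N}F_p\to0$;*

*(b) $\|y^{(p)}\|^2-(1-p)\big(\rho(z^{(p)})^2-\epsilon^2\big)\to0$ and $\langle x,y^{(p)}\rangle\to0$;*

*(c) $\sum_j|y_j^{(p)}|\,|y_j^{(p')}|\to0$.*

Take $\epsilon=\nu$, and let $\bar x,\bar z$ be the means of $x^{(p_i)},z^{(p_i)}$ over distinct exponents $p_1,\dots,p_n$. Expanding the squares gives

$$\|x^{(p)}-x\|^2=(2-p)\|z^{(p)}-x\|^2+o(1), \tag{2}$$

$$\|\bar x-x\|^2=\|\bar z-x\|^2+\frac1{n^2}\sum_i(1-p_i)\|z^{(p_i)}-x\|^2+o(1). \tag{3}$$

The compressible signal tested in [1] is a sparse vector plus a small dense one. For such a signal with equal spikes, both formulas become explicit.

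**Theorem 5 (Compressible Case)** *Let $\epsilon=\nu$. Suppose that $x$ has $S$ entries of magnitude $\mu/\sqrt m$, where $S/m\to s\in(0,1)$. Suppose that its other entries are uniformly $o(m^{-1/2})$, that $\|x-x_S\|\to\sigma>0$, and that*

$$\mu>\bar\rho:=\sqrt{(\sigma^2+\nu^2)/(1-s)}.$$

*Then the equation*

$$C_p\,d=(sd^2+\sigma^2+\nu^2)^{1-p/2}(\mu-d)^{p-1} \tag{4}$$

*has a unique root $d_p\in[0,(1-\beta)\bar\rho]$, and*

$$\|z^{(p)}-(1-d_p/\mu)x_S\|\to0,\qquad \|x^{(p)}-x\|^2\to R(p):=(2-p)(\sigma^2+sd_p^2).$$

*The function $R$ attains its minimum in $(0,1)$, and*

$$\sigma^2<\min R<\min\{R(0+),R(1)\}.$$

*In contrast, the mean over the exponents $p_i=i/n^2$, $1\le i\le n$, has limiting squared error $\sigma^2+O(1/n)$.*

### Remarks

Lowering $p$ reduces the shrinkage of the true entries but raises the factor $2-p$. Averaging removes the second effect, so small exponents, which do poorly alone, do well together.

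Part (c) holds because the selected columns reveal the exponent. Spurious entries of similar size sit on columns whose mean inner product, after adjusting signs, is about $p/((2-p)m)$. No set of order $m$ columns can have this property for two exponents. The conclusion resembles temperature chaos in spin glasses [9]. The idea of averaging sparse representations appears in Elad and Yavneh [10], who generate them by a randomized greedy algorithm.

Our upper bound uses matching pursuit [11] with geometrically decaying coefficients, as in sparse regression codes [12], and a sharp form of the quotient property used in [2, 3]. Our lower bound counts configurations at every scale, as one does for the generalized random energy model [13].

The theorems concern global minimizers and give no rate of convergence.

## 3. PROOFS

### 3.1. Preliminaries

We use countably many events, each of probability tending to one. By diagonalization, it suffices to argue deterministically along a sequence of outcomes on which each event eventually holds.

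Fix such a sequence, a choice of minimizers, and a nonprincipal ultrafilter. It suffices to prove our claims for limits along the ultrafilter. Bounded sequences of vectors, modulo sequences of limiting norm zero, form a Hilbert space under the limiting inner product. We call its elements *limit vectors*.

By rotation invariance, we may take $e=\nu a_0/\|a_0\|$, where $a_0$ is an independent copy of a column of $A$. We need three facts.

**(G1)** For fixed $t$ and all $u$ with $\|u\|_0\le tm$,
$$\big|\|Au\|-\|u\|\big|\le(\sqrt t+o(1))\|u\|.$$
In particular, the columns satisfy $\max_j\|a_j\|\to1$.

**(G2)** Uniformly over bounded $z$ supported on $H$, we have $\|Az\|\le2\|z\|$ and $\|b-Az\|=\rho(z)+o(1)$.

**(G3)** $\min_{\|r\|=1}\max_j\langle a_j,r\rangle\ge(1-o(1))m^{-1/2}$.

On a fixed $k$-dimensional subspace, the singular values of $[a_0,A]$ lie within $\sqrt{k/M}+\tau$ of 1, except with probability $2e^{-M\tau^2/2}$ [14]. This gives (G2), since $|H|=o(M)$. It also gives (G1), since

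$$\#\{T:|T|\le tm\}\le e^{(t/2+o(1))M}. \tag{5}$$

For (G3), fix $\delta\in(0,1)$. For unit $r$ and large $L$, the halfspace $\{a:\langle a,r\rangle\ge(1-\delta)m^{-1/2}\}$ has probability greater than $\pi_0=e^{-(1-\delta)L}$. By the ε-net theorem [15], the probability that some halfspace of measure greater than $\pi_0$ contains no column is at most

$$2\big(2eN/(M+1)\big)^{M+1}2^{-\pi_0N/2}.$$

This tends to zero because $\pi_0N=Me^{\delta L}$.

Given vectors $r,g_0,\dots,g_n$, let $q_i$ be a unit vector orthogonal to $V_i=\operatorname{span}(r,g_0,\dots,g_{i-1})$ and as close as possible to $g_i$. Put

$$I_i=\|g_i-q_i\|^2=\|g_i\|^2+1-2\operatorname{dist}(g_i,V_i).$$

The distance is an infimum of continuous functions, so $I_i$ is lower semicontinuous in the Gram matrix. If $I_i<1$, then $q_i$ is the usual Gram–Schmidt vector.

**Lemma 1** *Fix $n$ and $t$. Let $z$ be bounded and supported on $H$. Let $u_0,\dots,u_n$ be orthonormal and supported on a set $T\subset H^c$ with $|T|\le tm$. All of these may depend on $A$ and $e$. Then the limit vectors $r=b-Az$ and $g_i=Au_i$ satisfy $\sum_iI_i\le t$.*

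*Proof.* First let $T,z,u_i$ be deterministic, and replace $r$ by $r-Ax_T$, where $x_T$ is the restriction of $x$ to $T$. This vector is independent of the $g_i$, which are independent $\mathcal N(0,\mathrm{Id}/M)$ vectors.

Conditionally on the preceding vectors, $\sqrt{I_i}$ is a 1-Lipschitz function of $g_i$ with mean $O(M^{-1/2})$. By Gaussian concentration, the conditional expectation of $e^{\lambda MI_i/2}$ is bounded for each fixed $0<\lambda<1$. Hence

$$\mathbb P\Big(\sum_i I_i>t+\delta\Big)\le e^{-(t+\delta)M/2+o(M)}.$$

For each $T$, the orthonormal frames and the bounded vectors $z$ have a $\delta$-net of size $e^{O(m+|H|)}=e^{o(M)}$. By (5), with probability tending to one, $\sum I_i\le t+\delta$ for every $T$ and every net point.

Passing to the nearest net point moves the limit vectors by $O(\delta)$, by (G1) and (G2). Also $Ax_T\to0$ by (G1), since

$$\|x_{H^c}\|_\infty\le\|x\|/\sqrt{|H|}=o(m^{-1/2}). \tag{6}$$

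Lower semicontinuity, first in $M$ and then as $\delta\to0$, proves the claim. Rational values of the parameters suffice. ∎

**Lemma 2** $\ m^{p/2-1}\|x^{(p)}\|_p^p\le\min F_p-C_p\epsilon^p+o(1)$.

*Proof.* Let $z^\circ$ minimize $F_p$. It is deterministic and bounded, so $r_0=b-Az^\circ$ has norm $\rho(z^\circ)+o(1)$.

Suppose $p<1$. While $\|r_k\|>\epsilon$, choose the column $a_j$ given by (G3) for the direction of $r_k$, and add $\beta\|r_k\|/\sqrt m$ to coordinate $j$. The new residual satisfies

$$\|r_{k+1}\|^2\le(1-\kappa/m)\|r_k\|^2,\qquad \kappa=\beta(2-\beta)-o(1).$$

By subadditivity, this step increases $m^{p/2-1}\|\cdot\|_p^p$ by at most

$$\frac{\beta^p}{m}\|r_k\|^p\le\frac{2\beta^p}{p\kappa}\big(\|r_k\|^p-\|r_{k+1}\|^p\big).$$

The last prefactor tends to $C_p$. Summing proves the lemma, because the final step changes the residual by $o(1)$. If $\epsilon=0$, the possibly infinite series converges to a feasible point. For $p=1$, replace $\beta$ by a small positive number and let it tend to zero. ∎

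Let $u[t]$ retain the $\lfloor tm\rfloor$ largest entries of $u$, with ties broken by index. Suppose that $\|u\|_p^p=O(m^{1-p/2})$. Split the remaining entries, in decreasing order, into blocks of size $k=\lfloor tm\rfloor$. Comparing each block with its predecessor, as in [1], bounds the sum of their Euclidean norms by $k^{1/2-1/p}\|u\|_p$. Thus

$$\|u-u[t]\|\le Ct^{1/2-1/p},\qquad \|A(u-u[t])\|\le C(1+\sqrt t)\,t^{1/2-1/p}. \tag{7}$$

By Lemma 2, this applies to $x^{(p)}$ and $y^{(p)}$. Feasibility, (7) and (G1) with $t=1/4$ give $\|x^{(p)}\|=O(1)$. The same blocks then give $\|x^{(p)}\|_1=O(\sqrt m)$. By (6), $\langle x,y^{(p)}\rangle\to0$.

Write $z=z^{(p)}$, $y=y^{(p)}$, $\rho=\lim\rho(z)\ge\epsilon$ and $Y=\lim m^{p/2-1}\|y\|_p^p$. Lemma 2 now reads

$$Y+\lim\big(F_p(z)-\min F_p\big)\le C_p(\rho^p-\epsilon^p). \tag{8}$$

### 3.2. The profile of the spurious part

Assume $p<1$. Let $f(t)$ be the limit of $\sqrt m$ times the $\lceil tm\rceil$-th largest magnitude in $y$. This function is finite and nonincreasing on $(0,\infty)$.

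In this subsection and the next, all vectors are limit vectors. Put

$$r(t)=b-Az-Ay[t],\qquad \chi=\lim_{t\downarrow0}\|y[t]\|.$$

Upper and lower Riemann sums, together with (7), give

$$\|y[t']-y[t]\|^2=\int_t^{t'}f^2,\qquad \|y\|^2=\chi^2+\int_0^\infty f^2,\qquad \int_0^\infty f^p\le Y.$$

By (G1), $r$ is continuous on $(0,\infty)$ and constant on intervals where $f=0$. Lemma 1, applied to the direction of $y[t]$, gives $\|r(t)\|^2\to\rho^2+\chi^2$ as $t\downarrow0$. Since $p<1$, (7) gives $\lim_{t\to\infty}\|r(t)\|\le\epsilon$.

**Lemma 3** *We have $\chi=0$, $Y=C_p(\rho^p-\epsilon^p)$ and $\|y\|^2=(1-p)(\rho^2-\epsilon^2)$. If $y\ne0$, there is $t_*\in(0,\infty]$ such that $f=0$ on $(t_*,\infty)$ and*

$$f(t)=\beta\|r(t)\|=\beta\rho\, e^{-\beta(2-\beta)t/2}\qquad(0<t<t_*).$$

*Proof.* If $\rho^2+\chi^2=\epsilon^2$, then $\chi=0$, and (8) gives $Y=0$ and hence $y=0$.

Otherwise, let $(0,t_*)$ be the largest initial interval on which $f>0$ and $\|r\|>\epsilon$. The function $f$ cannot vanish while $\|r\|>\epsilon$, since $r$ would then remain constant. Hence $t_*>0$, and $\|r(t)\|\to\epsilon$ as $t\uparrow t_*$.

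*Step 1: discretization.* Take a grid $t_i=t_0+ih$, $0\le i\le n$, inside $(0,t_*)$. Let $u_0$ be the direction of $y[t_0]$, and write

$$y[t_i]-y[t_{i-1}]=\sqrt h\,f_iu_i,\qquad \|u_i\|=1.$$

Here $f_i>0$ is the root mean square of $f$ on $[t_{i-1},t_i]$, so it is nonincreasing in $i$. Put $g_i=Au_i$, and form $q_i,I_i$ from $b-Az,g_0,\dots,g_n$. Lemma 1 gives

$$I_1+\dots+I_i\le t_0+ih\qquad(1\le i\le n). \tag{9}$$

All sums below start at $i=1$. Set $r_i=r(t_i)$, $\hat r_i=r_i/\|r_i\|$ and $v_i=h^{-1/2}\langle g_i,\hat r_{i-1}\rangle$. Since $q_i\perp r_{i-1}$, we have $hv_i^2\le I_i$. Also $|\|g_i\|-1|\le\sqrt{I_i}$. Expanding $r_i=r_{i-1}-\sqrt hf_ig_i$ gives

$$\|r_{i-1}\|^2-\|r_i\|^2=h\big(2f_iv_i\|r_{i-1}\|-f_i^2\big)+O(h\sqrt{I_i}). \tag{10}$$

Keep $t_0,t_n$ fixed and let $h\to0$. By (9), the errors in (10) sum to $O(\sqrt h)$, and the squares of its left sides sum to $O(h)$. The norms $\|r_i\|$ stay bounded away from zero. Taylor's formula therefore gives

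$$\|r(t_0)\|^p-\|r(t_n)\|^p=\frac p2\beta^{1-p}\sum_ihf_i^p\big(2\theta_iv_i-\beta\theta_i^{2/\beta}\big)+O(\sqrt h), \tag{11}$$

where $\theta_i=\big(f_i/(\beta\|r_{i-1}\|)\big)^{1-p}$.

*Step 2: the lower bound.* Define

$$E_i=\|g_i-q_i-\sqrt h\,\theta_i\hat r_{i-1}\|^2=I_i-2h\theta_iv_i+h\theta_i^2,$$

$$\Lambda(\theta)=1-\beta+\beta\theta^{2/\beta}-\theta^2.$$

By the weighted arithmetic–geometric mean inequality, $\Lambda\ge0$, with equality only at $\theta=1$. We have the identity

$$h\big(2\theta_iv_i-\beta\theta_i^{2/\beta}\big)=I_i+(1-\beta)h-E_i-h\Lambda(\theta_i).$$

Since $f_i^p$ is nonincreasing, summation by parts in (9) gives

$$\sum_if_i^p(I_i-h)\le t_0f_1^p\le\int_0^{t_0}f^p.$$

Substitute both facts into (11), and use $\frac p2\beta^{1-p}(2-\beta)=1/C_p$. As $h\to0$,

$$C_p\big(\|r(t_0)\|^p-\|r(t_n)\|^p\big)+\frac1{2-\beta}\sum_if_i^p\big(E_i+h\Lambda(\theta_i)\big)\le\int_0^{t_n}f^p+o(1). \tag{12}$$

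Drop the $E_i$ and let $h\to0$. Then let $t_0\downarrow0$ and $t_n\uparrow t_*$. With $\theta=(f/(\beta\|r\|))^{1-p}$, we obtain

$$C_p\big((\rho^2+\chi^2)^{p/2}-\epsilon^p\big)+\frac1{2-\beta}\int_0^{t_*}f^p\Lambda(\theta)\le\int_0^{t_*}f^p\le Y.$$

By (8), equality holds throughout, $Y=C_p(\rho^p-\epsilon^p)$ and $\chi=0$. Moreover, $f=0$ beyond $t_*$, and $f=\beta\|r\|$ almost everywhere on $(0,t_*)$. As $f$ is monotone and $r$ is continuous, the last identity holds everywhere on that interval.

*Step 3: the equality case.* We can now use (12) to choose a sequence of grids with $t_0\to0$, $t_n\to t_*$, $h\to0$ and $\sum f_i^pE_i\to0$.

For fixed $t<t_*$, the function $f=\beta\|r\|$ extends to a positive continuous function on $[0,t]$. Thus $\theta_i\to1$ uniformly there, and

$$\sum_{t_i\le t}\|g_i-q_i-\sqrt h\,\hat r_{i-1}\|^2\to0,\qquad \sum_{t_i\le t}h(v_i-1)^2\to0. \tag{13}$$

The second limit follows from the first by projecting onto $\hat r_{i-1}$. Summing (10) along these grids yields

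$$\rho^2-\|r(t)\|^2=\beta(2-\beta)\int_0^t\|r\|^2.$$

This gives the exponential profile. Letting $t\uparrow t_*$ gives

$$\|y\|^2=\int_0^{t_*}f^2=\frac\beta{2-\beta}(\rho^2-\epsilon^2)=(1-p)(\rho^2-\epsilon^2).\qquad∎$$

### 3.3. The selected columns determine the exponent

**Lemma 4** *Let $p<1$ and $y\ne0$. Let $W\subset(0,t_*)$ be a closed interval of length at most $\omega$, where $\omega$ is sufficiently small. Let $J$ be any set of indices whose ranks in $y$, in decreasing order of magnitude, lie in $mW$. Suppose that $|J|/m\to\eta>0$, and put $w=m^{-1/2}\operatorname{sign}(y)\mathbf 1_J$. Then*

$$\|Aw\|^2=\eta+\Big(\frac p{2-p}+O(\sqrt\omega)\Big)\eta^2,$$

*with an absolute implied constant.*

*Proof.* Use the grids of (13). Here $o(1)$ refers to that sequence of grids, with $w$ fixed. Let the grid intervals meeting $W$ be those numbered $k<i\le l$, and put $\alpha_i=\sqrt h\langle w,u_i\rangle$. Then $0\le\alpha_i\le h$, and continuity of $f$ gives $\sum\alpha_i\to\eta$.

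Let $w^\perp=w-\sum_{k<i\le l}\langle w,u_i\rangle u_i$. If it is nonzero, append its direction to $u_0,\dots,u_l$. All these vectors are supported on the $\lfloor t_lm\rfloor$ largest entries of $y$. By Lemma 1 and (13), the new term $I$ is at most

$$t_l-\sum_{i\le l}I_i\le t_l-\sum_{i\le l}hv_i^2=o(1).$$

Hence $Aw^\perp=\|w^\perp\|q+o(1)$ for a unit vector $q$ orthogonal to $b-Az,g_0,\dots,g_l$.

By (13), eventually $I_i<1$ for $1\le i\le l$, so $q_1,\dots,q_l,q$ are orthonormal. Define

$$\tilde w=\|w^\perp\|q+\sum_{k<i\le l}\langle w,u_i\rangle q_i.$$

Then $\|\tilde w\|^2=\eta$ and $\tilde w\perp r_k$. By (13) and Cauchy–Schwarz, uniformly for $k\le j\le l$,

$$Aw=\tilde w+\sum_{k<i\le l}\alpha_i\hat r_{i-1}+o(1), \tag{14}$$

$$r_j=r_k-\sum_{k<i\le j}f_i\big(\sqrt h\,q_i+h\hat r_{i-1}\big)+o(1). \tag{15}$$

Lemma 3 gives $f_i/\|r_j\|=\beta(1+O(\omega))$ in this range. Thus (15) implies $\|\hat r_j-\hat r_k\|=O(\sqrt\omega)$, and

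$$\Big\|\sum_i\alpha_i\hat r_{i-1}\Big\|^2=(1+O(\sqrt\omega))\eta^2+o(1).$$

For the cross term in (14), put $\gamma_j=\langle\tilde w,\hat r_j\rangle$. Pairing (15) with $\tilde w$ gives

$$\gamma_j=-\sum_{k<i\le j}\frac{f_i}{\|r_j\|}(\alpha_i+h\gamma_{i-1})+o(1).$$

For small $\omega$, this first gives $\max_j|\gamma_j|=O(\eta)$, and then

$$\gamma_j=-\beta\sum_{k<i\le j}\alpha_i+O(\omega\eta)+o(1).$$

Since $\sum\alpha_i^2\to0$, it follows that $2\sum_i\alpha_i\gamma_{i-1}=-\beta\eta^2+O(\omega\eta^2)+o(1)$. Square (14) and use $1-\beta=p/(2-p)$. ∎

### 3.4. Proofs of the theorems

**Proof of Theorem 4.** For $p<1$, parts (a) and (b) follow from Lemma 3 and (8).

For $p=1$ we use the standard convex argument. Gordon's theorem [16] states that, for a set $K$ of unit vectors and a standard Gaussian matrix $G$ with $M$ rows,

$$\inf_{w\in K}\|Gw\|\ge\sqrt{M-1}-\mathbb E\sup_{w\in K}\langle g,w\rangle-\tau$$

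with probability at least $1-e^{-\tau^2/2}$. Here $g$ is a standard Gaussian vector.

Fix positive rationals $C,Y',Q$. Consider all vectors $w=(\nu,x-z'-y')$ such that $z'$ is supported on $H$, $\|z'\|,\|y'\|\le C$, $\|y'\|_1\le Y'\sqrt m$ and $\|w\|\ge Q$. We have

$$|\langle g,y'\rangle|\le\sqrt{2L}\,\|y'\|_1+C\|(|g|-\sqrt{2L})_+\|,$$

and the last norm has expectation $o(\sqrt M)$. Since $|H|=o(M)$, it follows that $\mathbb E\sup_w|\langle g,w\rangle|\le(Y'+o(1))\sqrt M$. Applying Gordon's theorem to the normalized vectors gives $\|[a_0,A]w\|\ge Q-Y'-o(1)$ for all such $w$.

Feasibility of $x^{(1)}$ therefore implies $Y\ge\sqrt{\rho^2+\|y\|^2}-\epsilon$. Together with (8), this gives $y=0$ in the limit, and proves (a) and (b).

For (c), write $y'=y^{(p')}$. We may assume that both limit vectors $y,y'$ are nonzero, so that $p,p'<1$. Choose compact subintervals of $(0,t_*)$ and $(0,t_*')$, and divide each into finitely many intervals of length at most $\omega$. Classify the indices whose two rescaled ranks lie in these subintervals by their pair of small intervals and by the sign of $y_jy_j'$.

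Suppose that some class $J$ has $\lim|J|/m>0$. Then Lemma 4 applies, for both exponents, to the same vector $w$ up to sign. Hence

$$\Big|\frac p{2-p}-\frac{p'}{2-p'}\Big|=O(\sqrt\omega),$$

which is false for small $\omega$. So every class has $o(m)$ elements. Its entries are $O(m^{-1/2})$, so it contributes nothing to $\lim\sum|y_jy'_j|$.

By Lemma 3, the parts of $y$ and $y'$ outside the chosen subintervals can be made arbitrarily small in norm. Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 3.** Hölder's inequality gives $m^{p/2-1}\|x\|_p^p\to0$, so $F_p(x)\to C_p\nu^p$. Theorem 4(a) forces $\|z^{(p)}-x\|\to0$. Now apply (b) and (c). ∎

**Proof of Theorem 5.** For $p<1$, the right side of (4) is convex in $d\in[0,\mu)$, being a product of positive increasing convex functions. It exceeds the left side at $d=0$. It is smaller at $d=(1-\beta)\bar\rho$, because there

$$sd^2+\sigma^2+\nu^2\le\bar\rho^2,\qquad \mu-d>\beta\bar\rho,\qquad C_pd=\beta^{p-1}\bar\rho.$$

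So there is exactly one root in the stated interval. For $p=1$ the root is $\bar\rho$. Uniqueness and compactness show that $d_p$ is continuous on $(0,1]$.

Let $T_0$ be the support of the spikes. Since $\|z\|_1=O(\sqrt m)$, we have $\langle x-x_S,z\rangle\to0$. Comparing $F_p(z)$ with $F_p(z_{T_0})$ in Theorem 4(a) then gives $\|z-z_{T_0}\|\to0$. In particular, $\rho\ge\sigma>0$.

On $T_0$, write $z_j=\operatorname{sign}(x_j)\rho\,\zeta_j/\sqrt m$. Bound the concave function $u\mapsto u^{p/2}$ in $F_p$ by its tangent at $\rho^2$. Theorem 4(a) then implies

$$\frac1m\sum_{j\in T_0}\big(\psi(\zeta_j)-\min\psi\big)\to0,$$

where

$$\psi(\zeta)=\tfrac12(\xi-\zeta)^2+\lambda|\zeta|^p,\qquad \xi=\frac\mu\rho,\qquad\lambda=\frac{\beta^{1-p}}{2-p}.$$

As $\psi$ is continuous and grows quadratically, the $\zeta_j$ approach its set of minimizers in mean square.

We recall the standard description of these minimizers. For $p<1$, the minimum of $\zeta/2+\lambda\zeta^{p-1}$ over $\zeta>0$ equals 1, so zero minimizes $\psi$ only if $\xi\le1$. At a positive minimizer, the conditions $\psi'(\zeta)=0$ and $\psi(\zeta)\le\psi(0)$ give

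$$\zeta\ge\beta,\qquad \xi-\zeta=(1-\beta)(\beta/\zeta)^{1-p}\le1-\beta. \tag{16}$$

There is at most one such point, since $\psi''\ge1-p/2$ for $\zeta\ge\beta$. For $p=1$, soft thresholding gives the same conclusions.

Every minimizer thus has $|\xi-\zeta|\le1$. Hence $\rho^2\le s\rho^2+\sigma^2+\nu^2$, so $\rho\le\bar\rho<\mu$ and $\xi>1$. The minimizer is therefore positive and unique. By (16), $d=\rho(\xi-\zeta)$ lies in $[0,(1-\beta)\bar\rho]$ and solves (4). This identifies $z$, and (2) gives $R(p)$.

Since $d_p\le p\bar\rho$, we have

$$R(p)=2\sigma^2-p\sigma^2+O(p^2)\qquad(p\downarrow0).$$

At the other end, (16) gives $d_p\le\bar\rho\,\big(\beta\bar\rho/(\mu-\bar\rho)\big)^{1-p}$, and so

$$R(p)\le R(1)-(2s\bar\rho^2+o(1))(1-p)\log\frac1{1-p}\qquad(p\uparrow1).$$

The continuous function $R$ thus takes values below each of its endpoint limits, and attains its minimum in $(0,1)$. That minimum exceeds $\sigma^2$ because $R(p)\ge(2-p)\sigma^2$. Finally, $p_i=i/n^2$ gives $d_{p_i}\le\bar\rho/n$, and (3) proves the last claim. ∎

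## 4. A NUMERICAL EXAMPLE

Take $s=1/2$, $\sigma=1$, $\nu=0$ and $\mu=3$ in Theorem 5. Solving (4) gives the following limiting squared errors.

| $p$ | $0+$ | 0.2 | 0.5 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| $d_p$ | 0 | 0.043 | 0.163 | 0.474 | 0.722 | 1.414 |
| $R(p)$ | 2 | 1.80 | 1.52 | 1.33 | 1.39 | 2 |

By (3), the mean of the four reconstructions with $p=0.2,0.5,0.8,0.9$ has limiting squared error about $1.16$. The best $S$-term approximation has squared error 1.

These values come from the limit formulas, not from simulations. The curve has the shape reported in [1], although the ratio $N/M=4$ used there is too small for a quantitative comparison.

## 5. REFERENCES

[1] R. Saab, R. Chartrand, and Ö. Yılmaz, "Stable sparse approximations via nonconvex optimization," in *Proc. IEEE ICASSP*, 2008.

[2] R. Saab and Ö. Yılmaz, "Sparse recovery by non-convex optimization – instance optimality," *Appl. Comput. Harmon. Anal.*, vol. 29, 2010.

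[3] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, vol. 10, 2010.

[4] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[5] G. Wang, K. Donhauser, and F. Yang, "Tight bounds for minimum ℓ1-norm interpolation of noisy data," arXiv:2111.05987, 2021.

[6] G. Kur and R. Pathak, "Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity," arXiv:2607.07694, 2026.

[7] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via ℓp-minimization (0 ≤ p ≤ 1)," *IEEE Trans. Inform. Theory*, vol. 57, 2011.

[8] L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, "Does ℓp-minimization outperform ℓ1-minimization?," *IEEE Trans. Inform. Theory*, vol. 63, 2017.

[9] G. Ben Arous, E. Subag, and O. Zeitouni, "Geometry and temperature chaos in mixed spherical spin glasses at low temperature: The perturbative regime," *Comm. Pure Appl. Math.*, vol. 73, 2020.

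[10] M. Elad and I. Yavneh, "A plurality of sparse representations is better than the sparsest one alone," *IEEE Trans. Inform. Theory*, vol. 55, 2009.

[11] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[12] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[13] A. Bovier and I. Kurkova, "Derrida's generalized random energy models 2: Models with continuous hierarchies," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 40, 2004.

[14] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

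[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in ℝⁿ," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.
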